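\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\model}{\textbf{G$^2$}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Gradient Gating at Gaussian Initialization:\\ An Oversmoothing Transition at $p=2$\\ for Wide tanh Networks on Unbalanced Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

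\begin{document}
\maketitle

\begin{abstract}
Gradient Gating (\model) was designed to keep the node features of deep graph neural networks apart. We study whether it does so for the multi-channel architecture with tanh activations, independent Gaussian parameters in every layer, and a gate network with a self term. The answer changes at the gate exponent $p=2$. For $p>2$ the Dirichlet energy tends to zero almost surely, on every finite connected graph and at every width $m\ge2$. For $0<p<2$, with random biases and sufficiently large fixed width, the energy of a non-constant input stays bounded away from zero in probability, provided the graph contains an \emph{unbalanced} set. Two leaves with a common neighbor form such a set, and then the required width and the local bound are independent of both the depth and the graph. With GraphSAGE couplings, the same network also keeps all Weisfeiler--Leman color classes separated and avoids rank collapse, in probability and uniformly in depth. Neither the biases nor the condition on the graph can be omitted.
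\end{abstract}

\section{Introduction}

Repeated message passing tends to make the nodes of a graph indistinguishable. For broad classes of graph neural networks (GNNs), this \emph{oversmoothing} takes place exponentially fast in the depth \citep{oono,wu}. \citet{g2} proposed Gradient Gating (\model) as a remedy. Each node and channel is updated at its own rate, which is proportional, to leading order, to the $p$-th power of a local graph gradient. In their experiments with random weights, the Dirichlet energy remains nearly constant over a thousand layers.

The accompanying theory addresses a weaker property of a simpler system: that constant states of a scalar, weight-free differential equation are not exponentially stable. This is compatible with the energy tending to zero. It also makes no distinction between different $p>0$. Moreover, a network can retain its energy and still be of little use \citep{survey}. Two questions therefore remain. Does the architecture itself keep nodes apart at arbitrary depth? If so, which nodes does it keep apart?

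We answer these questions for tanh networks at Gaussian initialization. The mechanism that we identify differs from the early stopping that motivated \model. Nodes with different gates absorb different amounts of the same random bias, so the gates \emph{create} differences between nodes. This effect competes with the contraction caused by the gates, and the two balance at $p=2$.

\paragraph{Main Contributions.} For the model of Section~\ref{sec:model} and non-constant inputs, we prove the following.
\begin{itemize}
\item If $0<p<2$, the biases are random and the width is large enough, the inverse energy of an unbalanced set has bounded expectation at all depths, once the features differ on that set (Theorem~\ref{thm:persist}). The constants depend only on local data, and the aggregation matrices may be chosen adversarially. If a positive fraction of the nodes are twin leaves, the energy per node is bounded below at large depth, independently of the size of the graph.
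\item If $p>2$, or if the backbone has no bias, the energy tends to zero almost surely, whatever the weight variances (Theorem~\ref{thm:collapse}). For wide networks with biases and an unbalanced set, we find the exact summability exponent of the decay, and both behaviors occur at $p=2$.
\item In the persistent regime, with GraphSAGE couplings and constant gains, the separation between Weisfeiler--Leman color classes and the corresponding singular value of the features stay away from zero in probability. If the width exceeds the number of colors and the input respects the colors, the features converge in law as the depth grows (Theorem~\ref{thm:wl}).
\end{itemize}

\section{Gradient Gating at Random Initialization}\label{sec:model}

Let $\cG$ be a finite, simple, connected graph with node set $\cV$, $|\cV|=v\ge2$, and neighborhoods $\cN_i$. Features form a matrix $X\in[-1,1]^{v\times m}$ of width $m\ge2$. We call $X$ \emph{constant} if all its rows $X_i$ agree. Row norms are normalized by the width, $\|X_i\|^2=\frac1m\sum_kX_{ik}^2$. The Dirichlet energy and its local version on $B\subseteq\cV$ are
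\[
\cE(X)=\frac1v\sum_{i\in\cV}\sum_{j\in\cN_i}\|X_i-X_j\|^2,\qquad
\cE_B(X)=\sum_{\text{edges }\{i,j\}\subseteq B}\|X_i-X_j\|^2 .
\]
Given an exponent $p>0$ and \emph{gains} $\omega_i>0$, put
\[
g_i(y)=\omega_i\sum_{j\in\cN_i}|y_j-y_i|^p,\qquad y\in\R^v .
\]
Starting from a deterministic input $X^0$, the layers are
\begin{equation}\label{eq:model}
\begin{aligned}
F^n&=s_0X^{n-1}W_0^n+s_1A^nX^{n-1}W_1^n+s_b\one(b^n)^\top,\\
\hat F^n&=\hat s_0X^{n-1}\hat W_0^n+\hat s_1\hat A^nX^{n-1}\hat W_1^n+\hat s_b\one(\hat b^n)^\top,\\
\tau^n_{ik}&=\tanh g_i\big(\tanh\hat F^n_{*k}\big),\\
X^n&=(1-\tau^n)\odot X^{n-1}+\tau^n\odot\tanh F^n .
\end{aligned}
\end{equation}
For $\omega\equiv1$ this is the update of \citet{g2} with activation tanh. We call $F$ the \emph{backbone} and $\hat F$ the \emph{gate network}. The features remain in $[-1,1]^{v\times m}$, and every constant state is fixed by every layer.

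The following assumptions hold throughout.
\begin{itemize}
\item The $m\times m$ weight matrices have $N(0,1/m)$ entries and the bias vectors have $N(0,1)$ entries, all independent. Those of layer $n$ are $\cF_n$-measurable and independent of $\cF_{n-1}$, for some filtration $(\cF_n)$.
\item The matrices $A^n,\hat A^n$ are right stochastic and $\cF_{n-1}$-measurable.
\item The six \emph{scales} $s_0,s_1,s_b,\hat s_0,\hat s_1,\hat s_b$ are nonnegative, with $\hat s_0>0$ and $s_0+s_1+s_b>0$.
\end{itemize}
The backbone may thus be a row-normalized graph convolution, GraphSAGE with mean aggregation \citep{sage}, or attention whose scores have their own parameters. The condition $\hat s_0>0$ says that the gate network has a self term.

Without gates, such a network can oversmooth quickly. If $\tau\equiv1$ and the $A^n$ are deterministic, then by convexity each layer multiplies $\max_{i,j}\E\|X_i-X_j\|^2$ by at most $s_0^2+s_1^2$, regardless of the biases.

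\section{Properties of Deep Random \model-GNNs}

\paragraph{Unbalanced sets.} The relevant property of the graph is that certain gates cannot be equal unless they are closed.

\begin{definition}
Let $0<\kappa<1$. A set $B$ of at least two nodes, inducing a connected subgraph, is \emph{$\kappa$-unbalanced} if
\[
\min_{i\in B}g_i(y)\le(1-\kappa)\max_{i\in B}g_i(y)\qquad\text{for all }y\in\R^v .
\]
Its \emph{local data} are $p$, the scales, $|B|$, $\kappa$, the gains on $B$, and the smallest degree in $\cG$ of a node of $B$.
\end{definition}

\begin{proposition}\label{prop:unb}
Let $p>0$.
\begin{enumerate}
\item[(i)] Suppose that $\omega$ is constant and that some $S\subseteq\cV$ violates Hall's condition: $|\cN(S)|<|S|$, where $\cN(S)=\bigcup_{i\in S}\cN_i$. Then $\cG$ has an unbalanced set. In particular, two leaves and their common neighbor form a $\frac12$-unbalanced set.
\item[(ii)] For every connected graph, $\cV$ is unbalanced for all gains outside a closed Lebesgue-null subset of $(0,\infty)^v$.
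\end{enumerate}
\end{proposition}

\begin{proof}
(i) After passing to a connected component of $S\cup\cN(S)$, we may assume that $B=S\cup\cN(S)$ is connected. Every term of $\sum_{i\in S}g_i$ occurs in $\sum_{j\in\cN(S)}g_j$. Hence $|S|\min_Bg\le|\cN(S)|\max_Bg$.

(ii) Let $g^0$ denote $g$ for unit gains. By homogeneity and compactness, $\cV$ fails to be unbalanced exactly when $(1/\omega_i)_i\in g^0(\one^\perp)$. This image is closed, because $|g^0(y)|\ge c|y|^p$ on $\one^\perp$. It is null, because $g^0$ is smooth on each of the finitely many relatively open cones in $\one^\perp$ on which the signs of all $y_j-y_i$ are fixed, and these have dimension at most $v-1$.
\end{proof}

Part (i) also covers all bipartite graphs with sides of different sizes.

\paragraph{\model\ prevents oversmoothing for $p<2$.} Our main result is the following.

\begin{theorem}\label{thm:persist}
Let $s_b>0$ and let $B$ be $\kappa$-unbalanced. Assume either that $0<p<2$, or that $p=2$ and $\min_B\omega_i\ge\omega^*$, where $\omega^*$ depends only on the scales, $|B|$ and $\kappa$. There are $m_0$ and $C$, depending only on the local data, such that for every $m\ge m_0$ and every input with $\cE_B(X^0)>0$,
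\begin{equation}\label{eq:main}
\E\left[\frac1{\cE_B(X^n)}\right]\le C\left(1+\frac1{n^2\,\cE_B(X^0)^6}\right),\qquad n\ge1 .
\end{equation}
For $m\ge m_0$, every non-constant input and every $\varepsilon>0$,
\begin{equation}\label{eq:tight}
\limsup_{n\to\infty}\Prb\big(\cE_B(X^n)\le\varepsilon\big)\le C\varepsilon .
\end{equation}
\end{theorem}

The theorem applies even when $s_0=0$ and $A^n=\one\one^\top/v$, in which case the backbone alone erases all differences in a single layer. Call a leaf a \emph{twin} if its neighbor is adjacent to another leaf.

\begin{corollary}\label{cor:size}
Let $\omega\equiv1$, $s_b>0$ and $0<p<2$. There are $m_0$ and $c>0$, depending only on $p$ and the scales, such that for every connected graph with $\ell$ twin leaves, every $m\ge m_0$ and every non-constant input,
\[
\liminf_{n\to\infty}\E\,\cE(X^n)\ge c\,\ell/v .
\]
\end{corollary}

Indeed, the twin leaves provide at least $\ell/3$ edge-disjoint unbalanced sets with identical local data, and \eqref{eq:tight} applies to each. On complete binary trees, for instance, one width and one lower bound serve for all sizes.

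The exponent $2$ has a simple heuristic explanation. If features differ by $r$, the gates have size $\theta\approx r^p$. Contraction removes about $\theta r^2$ from the squared differences, and the unequally absorbed bias adds about $\theta^2$. For small $r$ the second effect wins if $p<2$.

This count omits the main difficulty. Unequal gates also act on the common part of the features, which can change $r^2$ by as much as $\theta r$, with either sign. The proof, in \textbf{SM}~\ref{app:persist}, therefore works mainly with the areas spanned by pairs of feature vectors. In conditional expectation a layer only rescales each feature vector, so these areas are insensitive to the large term.

\paragraph{\model\ oversmooths for $p>2$.} Above the threshold, no choice of scales avoids collapse.

\begin{theorem}\label{thm:collapse}
\leavevmode
\begin{enumerate}
\item[(i)] Assume one of the following: (a) $p>2$; (b) $p=2$ and $\omega=\lambda\omega^0$, with $\lambda>0$ small enough in terms of $\cG$, $\omega^0$ and the scales; (c) $s_b=0$ and $p>0$. Then for every $m\ge2$ and every input, almost surely,
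\[
\sum_n\cE(X^n)^\alpha<\infty\qquad\text{for all }\alpha>p/2 .
\]
In particular, $\cE(X^n)\to0$.
\item[(ii)] Let $p\ge2$ and $s_b>0$. Suppose that there is an unbalanced set and that $m$ is large enough in terms of its local data. Then for every non-constant input, $\sum_n\cE(X^n)^{p/2}=\infty$ almost surely.
\end{enumerate}
\end{theorem}

The proof is in \textbf{SM}~\ref{app:collapse}. When both parts apply, $\cE(X^n)$ has exactly the same summable powers as $n^{-2/p}$. The decay is then not exponential, in agreement with \citet{g2}, but the energy is still lost.

\paragraph{The condition on the graph cannot be omitted.}

\begin{proposition}\label{prop:counter}
Let $\cG$ be regular and bipartite, let $\omega$ be constant, let $A^n=\hat A^n$ be the mean over neighbors, and let $s_0^2+s_1^2<1$. If the input is constant on each side of $\cG$, then $\cE(X^n)\to0$ almost surely, for every $p>0$ and every width.
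\end{proposition}

\begin{proof}
The features stay constant on each side, and within a channel all nodes have the same gate. Let $D$ be the difference of the two rows and $T$ the conditional mean of the gate. By convexity, the next difference satisfies
\[
\E\|D'\|^2\le\big(1-(1-s_0^2-s_1^2)T\big)\|D\|^2 .
\]
Lemma~\ref{lem:gate} gives $T\ge c\|D\|^p$. Hence $\|D\|^{p+2}$ is almost surely summable over the layers.
\end{proof}

\paragraph{Structure survives at infinite depth.} A partition of $\cV$ is \emph{equitable} if any two nodes in one class have equally many neighbors in each class. The Weisfeiler--Leman test computes the coarsest such partition. We call its classes \emph{colors} and denote their number by $\chi$. For inputs that are constant on colors, ordinary message passing cannot separate nodes of the same color \citep{xu,morris}, so the feature matrix has rank at most $\min(m,\chi)$.

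Let $\psi(X)$ be the minimum of the $\min(m,\chi)$-th singular value of $X/\sqrt m$ and of all distances $\|X_i-X_j\|$ between nodes of different colors.

\begin{theorem}\label{thm:wl}
Assume the hypotheses of Theorem~\ref{thm:persist}, with $m\ge m_0$. Assume also that $\omega$ is constant, that all six scales are positive, and that $A^n=\hat A^n$ is the mean over neighbors.
\begin{enumerate}
\item[(i)] For every non-constant input,
\[
\lim_{\varepsilon\to0}\ \sup_{n\ge2v}\Prb\big(\psi(X^n)\le\varepsilon\big)=0 .
\]
\item[(ii)] If $m>\chi\ge2$, there is a probability measure $\mu_\infty$, concentrated on matrices of rank $\chi$, with the following property. For every non-constant input that is constant on colors, the law of $X^n$ converges to $\mu_\infty$ in total variation.
\end{enumerate}
\end{theorem}

The proof is in \textbf{SM}~\ref{app:wl}. In the setting of (ii), the infinitely deep network forgets its input and produces a random encoding of the colors, of the largest possible rank.

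\section{Related Work}

\paragraph{Provable remedies for oversmoothing.} \citet{scholkemper} prove that initial residual connections and batch normalization prevent collapse, mainly for linearized GNNs. \citet{chen} obtain exponential rates for linear residual GNNs and identify cases without exponential decay. \citet{epping} find a non-oversmoothing phase at infinite width and large weight variance. \citet{noise} bounds the stationary energy from below when independent noise is added at every node. Theorem~\ref{thm:persist} treats a nonlinear network of finite width, with arbitrarily small backbone weights. It uses no normalization, no access to the input after the first layer, and no node-wise noise. \citet{survey} observed that a bias can sustain the energy of a weight-shared graph convolutional network without sustaining its accuracy. That observation, and the role of rank collapse described by \citet{roth}, motivate Theorem~\ref{thm:wl}.

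\paragraph{Random dynamics near invariant sets.} Linearization at the constant states underlies the analysis of \citet{zhu}. Lyapunov exponents, and Lyapunov functions that blow up at an invariant set, are standard tools for proving persistence \citep{benaim,bbp}. For $p>1$, however, the derivative of a layer \eqref{eq:model} at a constant state is the identity. We instead compare conditional means and variances, in the spirit of \citet{lamperti}. Our passage from a drift inequality to a uniform moment bound is of the kind studied by \citet{pr}. \citet{daneshmand} used Markov chains and Gram matrices to study rank in normalized deep networks.

\paragraph{Expressivity.} Analytic activations with generic parameters are known to give Weisfeiler--Leman separation at finite depth \citep{amir,bravo}. We use this idea in \textbf{SM}~\ref{app:wl}. The additional content of Theorem~\ref{thm:wl} is that the separation does not deteriorate with depth.

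\section{Discussion}

For sufficiently wide networks of the form \eqref{eq:model}, with random biases and an unbalanced set, $p=2$ separates persistence from collapse. The range $p\in[1,5]$ searched by \citet{g2} contains both regimes. Their trained models are fairly insensitive to $p$. This does not conflict with our results, which concern initialization and give no bound on the depth at which collapse begins.

\paragraph{Future work.} Our constants, including $m_0$, are not explicit. The proofs do not cover ReLU activations, weights shared between layers or between $F$ and $\hat F$, or trained weights. We also have not classified graphs without an unbalanced set. The $10\times10$ grid with unit gains, used in the energy experiment of \citet{g2}, is such a graph: the pattern $0,1,1,0,0,1,1,0,0,1$ along one axis has $g\equiv1$. Grids with an odd number of nodes are covered by Proposition~\ref{prop:unb}(i).

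\newpage
\appendix
\begin{center}{\large\bf Supplementary Material}\end{center}

\section{Mathematical Details}

When we study a single layer, we condition on the past and write $X$ and $X'$ for the features before and after it. Their columns satisfy
\[
x_k'=(1-\tau_k)\odot x_k+\tau_k\odot h_k,\qquad h_k=\tanh f_k,\quad \tau_k=\tanh g(y_k),\quad y_k=\tanh\hat f_k .
\]
The vectors $f_k,\hat f_k$ are independent centered Gaussians, with laws that do not depend on $k$. The variances of their coordinates are bounded in terms of the scales. In particular, $h_k$ is symmetric and independent of $\tau_k$. We drop $k$ for a generic channel, and then subscripts $i,j$ denote nodes. The Euclidean norm is $|\cdot|$.

\paragraph{Three facts about one channel.} Let $\sigma_{ij}$ be the standard deviation of $\hat f_i-\hat f_j$. Then
\begin{equation}\label{eq:sigma}
\hat s_0\|X_i-X_j\|\le\sigma_{ij}\le(\hat s_0+\hat s_1)\max_{l,l'}\|X_l-X_{l'}\| .
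\end{equation}

\begin{lemma}[Size of the gates]\label{lem:gate}
For $B\subseteq\cV$, put $\Gamma=\sum_{i\in B}\omega_i\sum_{j\in\cN_i}\sigma_{ij}^p$ and $g_B=\sum_{i\in B}g_i(y)$. If $\Gamma>0$, then
\[
\E(g_B/\Gamma)^q\le C_q\quad(q\ge1),\qquad \E(g_B/\Gamma)^{-1/(2p)}\le C .
\]
In particular, $c\Gamma\le g_B\le C\Gamma$ with probability at least $\frac12$. The constants depend only on $p$, $q$ and the scales.
\end{lemma}

\begin{proof}
If $\sigma_{ij}>0$, put $\xi_{ij}=|y_i-y_j|/\sigma_{ij}$ and $N=(\hat f_i-\hat f_j)/\sigma_{ij}\sim N(0,1)$. Since $e^{-2|u|}\le\tanh'u\le1$,
\[
|N|e^{-2|\hat f_i|-2|\hat f_j|}\le\xi_{ij}\le|N| .
\]
Thus the positive moments of $\xi_{ij}$ are bounded, and H\"older's inequality bounds $\E\xi_{ij}^{-1/2}$. The variable $g_B/\Gamma$ is a convex combination of the $\xi_{ij}^p$. Apply Jensen's inequality, and then Markov's inequality for the last claim.
\end{proof}

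\begin{lemma}[Effect of the bias]\label{lem:bias}
Let $s_b>0$, restrict $h$ to $d$ nodes, and let $0<s\le1/(4d)$. Then $\E hh^\top\succeq c\one\one^\top$. Moreover, for all fixed $z,w\in\R^d$ and $M\succeq0$ with $\langle w,Mw\rangle>0$,
\begin{equation}\label{eq:bias}
\E\big\langle z+w\odot h,\,M(z+w\odot h)\big\rangle^{-s/2}\le C\langle w,Mw\rangle^{-s/2}.
\end{equation}
The constants depend only on $d$, $s$ and the scales.
\end{lemma}

\begin{proof}
We first show that, for $a_0\in\R$ and $a\in\R^d$ with $\langle a,\one\rangle\ne0$,
\begin{equation}\label{eq:linear}
\E|a_0+\langle a,h\rangle|^{-s}\le C|\langle a,\one\rangle|^{-s}.
\end{equation}
By symmetry of $h$ we may change the sign of $a_0$, and so assume $|a_0+\langle a,\one\rangle|\ge|\langle a,\one\rangle|$. Write $f_i=u_i+s_bb$, with $u$ independent of $b$, and set $t=e^{2s_bb}$. Then $h_i=(t-e^{-2u_i})/(t+e^{-2u_i})$, so
\[
a_0+\langle a,h\rangle=\big(a_0+\langle a,\one\rangle\big)\prod_{i=1}^d\frac{t-t_i}{t+e^{-2u_i}},
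\]
with complex numbers $t_i$ that do not depend on $b$. The product of the denominators has bounded moments. The variable $t$ has a bounded density and $2sd\le\frac12$. Conditionally on $u$, H\"older's inequality therefore gives
\[
\E\prod_i|t-t_i|^{-2s}\le\sup_{\zeta\in\mathbb C}\E|t-\zeta|^{-2sd}\le C .
\]
The Cauchy--Schwarz inequality now proves \eqref{eq:linear}.

Taking $a_0=0$ and using Jensen's inequality gives $\E\langle a,h\rangle^2\ge c\langle a,\one\rangle^2$. For \eqref{eq:bias}, put $e=Mw/\langle w,Mw\rangle^{1/2}$. Then $\langle e,x\rangle^2\le\langle x,Mx\rangle$ for all $x$. Apply \eqref{eq:linear} with $a_0=\langle e,z\rangle$ and $a=e\odot w$.
\end{proof}

\begin{lemma}[Rows do not merge]\label{lem:merge}
Let $s_b>0$. Almost surely, in every channel, $x_i'=x_j'$ implies
\[
x_i=x_j,\qquad\tau_i=\tau_j,\qquad\tau_i(f_i-f_j)=0 .
\]
If $B$ is unbalanced and $X^0$ is non-constant, then almost surely $\cE_B(X^n)>0$ for all $n\ge v$.
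\end{lemma}

\begin{proof}
Condition on everything except the backbone bias $b$ of the channel. The difference $x_i'-x_j'$ is analytic in $b$, so it is either almost surely nonzero or identically zero. In the second case, the limits $b\to\pm\infty$ give $(1-\tau_i)x_i\pm\tau_i=(1-\tau_j)x_j\pm\tau_j$. Since $\tau_i<1$, the three identities follow.

Suppose that $X$ is non-constant but has a single row value on $B$. Let $U$ be the connected component, containing $B$, of the nodes with that value. Some node of $U$ has a neighbor with a different row, so its gate is almost surely positive. The gates cannot all be equal and positive on $B$. Hence $X'$ is almost surely non-constant on $U$. As rows do not merge, $U$ shrinks strictly at every layer until the features differ on $B$, and they differ on $B$ from then on.
\end{proof}

\subsection{Proof of Theorem \ref{thm:persist}}\label{app:persist}

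Here $s_b>0$, the set $B$ is $\kappa$-unbalanced, and $d=|B|$. We restrict $X,X',\tau,h$ to the nodes of $B$. The gates still depend on the rest of the graph. Constants $c,C$ depend only on the local data and on the order of the moment considered; they never depend on $m$. We call a constant \emph{basic} if it does not depend on the gains or the degrees.

Set
\[
\Pi=I-\tfrac1d\one\one^\top,\qquad \|X\|^2=\sum_{i\in B}\|X_i\|^2\le d,\qquad r=\|\Pi X\|,\qquad\theta=\min(1,\Gamma),
\]
and fix $s=\min\{1/(4d),1/(2p)\}$. Since $B$ is connected, $cr^2\le\cE_B(X)\le Cr^2$. We assume $\theta>0$, which by \eqref{eq:sigma} holds whenever $r>0$.

\paragraph{The gates on $B$.} We have $c\min(1,g_B)\le|\tau|\le C\min(1,g_B)$ and $\|X'-X\|^2\le\frac4m\sum_k|\tau_k|^2$. Lemma~\ref{lem:gate} gives, for $q\ge2$ and with basic constants,
\begin{equation}\label{eq:mom}
\E|\tau|^q\le C\theta^q,\qquad\E\|X'-X\|^q\le C\theta^q,\qquad\E|\tau|^{-s}\le C\theta^{-s}.
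\end{equation}
Since $|y_i|\le1$ at every node, $\min_Bg_i(y)$ is at most a constant $\Lambda$ determined by the local data. On $(0,\Lambda]$, the ratio $\tanh t/\tanh(t/(1-\kappa))$ is bounded away from $1$. Hence, always,
\begin{equation}\label{eq:imb}
|\Pi\tau|\ge\kappa'|\tau|,
\end{equation}
where $\kappa'\in(0,1]$ depends only on $\kappa$, $d$ and $\Lambda$. If $\theta<1$, then on an event of probability at least $\frac12$ we have $|\tau|\ge c\theta$ and $g_B\le C$ with basic constants. On this event \eqref{eq:imb} holds with a basic $\kappa'$.

\paragraph{The Lyapunov function.} For symmetric $d\times d$ matrices, define
\[
Q_0(K,L)=\tr K\tr L-\tr(KL),\qquad Q(K,L)=Q_0(K,L)+\tr(\Pi K)\tr(\Pi L).
\]
We have $Q_0(xx^\top,zz^\top)=|x|^2|z|^2-\langle x,z\rangle^2=|x\wedge z|^2$. Both bilinear forms are therefore nonnegative on pairs of positive semidefinite matrices. With $K=XX^\top/m$, put
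\[
\Phi_0(X)=Q_0(K,K)=\sum_{i,j\in B}(K_{ii}K_{jj}-K_{ij}^2),\qquad\Phi(X)=Q(K,K)=\Phi_0(X)+r^4 .
\]
The top eigenvalue of $K$ is at least $\one^\top K\one/d=\|X\|^2-r^2$. Hence $\Phi_0\le\|X\|^4-(\|X\|^2-r^2)^2$, and
\begin{equation}\label{eq:Phi}
r^4\le\Phi(X)\le2\|X\|^2r^2 .
\end{equation}

For any $x\in\R^d$,
\[
|x-\Pi x|\,|\Pi\tau|=|(x-\Pi x)\wedge\tau|\le|x\wedge\tau|+|\Pi x|\,|\tau| ,
\]
so $|x|^2|\Pi\tau|^2\le2|x\wedge\tau|^2+3|\Pi x|^2|\tau|^2$. By linearity and \eqref{eq:imb}, every $L\succeq0$ satisfies
\[
\kappa'^2|\tau|^2\tr L\le2Q_0(L,\tau\tau^\top)+3|\tau|^2\tr(\Pi L).
\]
It follows that
\begin{align}
Q(L,\tau\tau^\top)&\ge\tfrac13\kappa'^4|\tau|^2\tr L,\label{eq:geo}\\
Q_0(L,\tau\tau^\top)&\ge\tfrac14\kappa'^2|\tau|^2\tr L\qquad\text{if }\tr(\Pi L)\le\tfrac16\kappa'^2\tr L .\label{eq:geo0}
\end{align}

Let $\bar X=\E X'$. Its rows are $(1-T_i)X_i$, where $0\le T_i=\E\tau_i\le\min(1,C\theta)$. In passing from $X$ to $\bar X$, each summand of $\Phi_0$ is multiplied by $(1-T_i)^2(1-T_j)^2$. Also $\|\Pi\bar X\|\ge r-C\theta\|X\|$, so $\|\Pi\bar X\|^4\ge r^4-C\theta r^3\|X\|$. With basic constants, we obtain
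\begin{equation}\label{eq:loss}
\Phi_0(\bar X)\ge(1-C\theta)\Phi_0(X),\qquad\Phi(\bar X)\ge\Phi(X)-C\theta r^2\|X\|^2 .
\end{equation}
The next lemma supplies the competing gain. It holds for every $p>0$.

\begin{lemma}\label{lem:key}
Put $\Delta=\theta^2(\|X\|^2+\theta^2)$. There are $m_0,c_0,c_1>0$, depending only on the local data, such that the following hold for $m\ge m_0$.
\begin{enumerate}
\item[(a)] We have
\[
\big\|1/\Phi(X')\big\|_{L^3}\le\frac1{\Phi(\bar X)+c_0\Delta}.
\]
When $\theta<1$, the constant $c_0$ here can be taken basic.
\item[(b)] If $\max(r,\theta)\le c_1\|X\|$ and $H=\{\|X'-X\|\le c_1\|X\|\}$, then
\[
\big\|1_H/\Phi_0(X')\big\|_{L^3}\le\frac1{\Phi_0(\bar X)+c_0\Delta}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x_k'=\bar x_k+\eta_k$, where
\[
\eta_k=\tau_k\odot h_k-(\tau_k-\E\tau)\odot x_k .
\]
The $\eta_k$ are independent and centered, with $\E|\eta_k|^q\le C\theta^q$. Let $\bar K$ and $K'$ be the matrices $K$ associated with $\bar X$ and $X'$.

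\emph{Step 1: the mean.} The vector $h_k$ is centered and independent of $\tau_k$. With Lemma~\ref{lem:bias}, this gives
\[
\E\eta_k\eta_k^\top\succeq S:=\E(\tau\odot h)(\tau\odot h)^\top\succeq c\,\E\tau\tau^\top .
\]
Expand $\Phi(X')=m^{-2}\sum_{k,l}Q(x_k'x_k'^\top,x_l'x_l'^\top)$. For $k\ne l$, use independence and the positivity of $Q$. For $k=l$, the summand is the convex function $|\Pi x_k'|^4$, and Jensen's inequality applies. Thus
\[
\mu:=\E\Phi(X')\ge\Phi(\bar X)+\big(1-\tfrac1m\big)\big(2Q(\bar K,S)+Q(S,S)\big)\ge\Phi(\bar X)+\tfrac12Q(\bar K+S,S).
\]
We have $|\tau|\ge c\theta$ with probability at least $\frac12$. Hence $\tr S\ge c\theta^2$, and \eqref{eq:geo} gives
\[
Q(\bar K+S,S)\ge c\theta^2(\|\bar X\|^2+\theta^2).
\]
Since $\|\bar X-X\|\le C\theta$, we can choose $c_0$ so that
\begin{equation}\label{eq:mean}
\mu\ge\Phi(\bar X)+2c_0\Delta .
\end{equation}
If $\theta<1$, we need only the event described after \eqref{eq:imb}, so $c_0$ can be taken basic.

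\emph{Step 2: fluctuations.} Write $K'=\bar K+J+N$, with
\[
J=\frac1m\sum_k(\bar x_k\eta_k^\top+\eta_k\bar x_k^\top),\qquad N=\frac1m\sum_k\eta_k\eta_k^\top,
\]
and put $U=J+N-\E N$. Up to a deterministic term, $\Phi(X')$ equals
\begin{equation}\label{eq:expand}
2Q(\bar K,J)+2Q(\bar K,N-\E N)+2Q(\E N,U)+Q(U,U).
\end{equation}
We use the following consequence of the Marcinkiewicz--Zygmund inequality. For independent centered real variables $\xi_k$ and $q\ge2$,
\[
\Big\|\sum_k\xi_k\Big\|_{L^q}^2\le C_q\sum_k\|\xi_k\|_{L^q}^2 .
\]
It bounds the $L^q$ norms of the entries of $J$ by $C\|X\|\theta/\sqrt m$, and those of $N-\E N$ by $C\theta^2/\sqrt m$. The entries of $\E N$ are at most $C\theta^2$ in absolute value. Hence the last three terms of \eqref{eq:expand} have $L^q$ norm at most $C\Delta/\sqrt m$.

For the first term, write $Q(\bar K,L)=\tr(ML)$, where $0\preceq M\preceq2\|X\|^2I$. Then
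\[
Q(\bar K,J)=\frac2m\sum_k\langle M\bar x_k,\eta_k\rangle,\qquad
\langle M\bar x_k,\eta_k\rangle^2\le2\|X\|^2|\eta_k|^2\langle\bar x_k,M\bar x_k\rangle .
\]
Since $\frac1m\sum_k\langle\bar x_k,M\bar x_k\rangle=\Phi(\bar X)$, this term has $L^q$ norm at most $C(\Phi(\bar X)\Delta/m)^{1/2}$.

Put $\gamma=\Delta/\mu$ and $Z=\Phi(X')/\mu-1$. By \eqref{eq:mean}, $\gamma\le C$ and $\Phi(\bar X)\le\mu$. Therefore
\begin{equation}\label{eq:Z}
\E Z=0,\qquad\|Z\|_{L^q}\le C\sqrt{\gamma/m}.
\end{equation}

\emph{Step 3: small values.} Take $m\ge48/s$. For a set $R$ of at least $m/3$ channels, put $K_R'=\frac1m\sum_{k\in R}x_k'x_k'^\top$. We claim that if $M\succeq0$ is fixed and $\langle\tau,M\tau\rangle\ge\lambda|\tau|^2$ almost surely, with $\lambda>0$, then
\begin{equation}\label{eq:small}
\big\|1/\tr(MK_R')\big\|_{L^8}\le\frac C{\lambda\theta^2}.
\end{equation}
Indeed, conditioning on $\tau_k$ and using \eqref{eq:bias} and \eqref{eq:mom} gives $\E\langle x_k',Mx_k'\rangle^{-s/2}\le C(\lambda\theta^2)^{-s/2}$. By the inequality of arithmetic and geometric means,
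\[
\tr(MK_R')\ge\tfrac13\prod_{k\in R}\langle x_k',Mx_k'\rangle^{1/|R|}.
\]
Since $8/|R|\le s/2$, independence and Jensen's inequality prove \eqref{eq:small}.

Split the channels into sets $R$ and $R^c$, each of size at least $m/3$, so that $R$ carries at least half of $\|X\|^2$. Taking $M=I$ gives $\|1/\tr K_R'\|_{L^8}\le C\theta^{-2}$. Suppose $X\ne0$. On the event $\|X'-X\|\le\|X\|/4$ we have $\tr K_R'\ge\|X\|^2/9$. By \eqref{eq:mom}, the complementary event has probability at most $C(\theta/\|X\|)^{16}$. Cauchy--Schwarz then gives $\E(\tr K_R')^{-4}\le C\|X\|^{-8}$. In all cases,
\[
\|1/\tr K_R'\|_{L^4}\le\frac C{\|X\|^2+\theta^2}.
\]
Now $\Phi(X')\ge Q(K_R',K_{R^c}')$. Condition on the channels in $R$. By \eqref{eq:geo}, we may apply \eqref{eq:small} to $R^c$ and the form $Q(K_R',\cdot)$, with $\lambda=c\tr K_R'$. We conclude that
\begin{equation}\label{eq:inv}
\|1/\Phi(X')\|_{L^4}\le C/\Delta,\qquad\text{that is,}\qquad\|1/(1+Z)\|_{L^4}\le C/\gamma .
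\end{equation}

\emph{Step 4: conclusion.} The polynomial $1-3z+192z^2$ is positive on $\R$ and dominates $(1+z)^{-3}$ for $z\ge-\frac12$. By \eqref{eq:Z} with $q=32$, we have $\Prb(Z<-\frac12)\le C(\gamma/m)^{16}$. H\"older's inequality and \eqref{eq:inv} give
\[
\E(1+Z)^{-3}\le1+192\,\E Z^2+C\gamma^{-3}\,\Prb(Z<-\tfrac12)^{1/4}\le1+C\gamma/m .
\]
Consequently,
\[
\|1/\Phi(X')\|_{L^3}^{-1}\ge\mu(1+C\gamma/m)^{-1/3}\ge\mu-C\Delta/m .
\]
For $m\ge C/c_0$, this and \eqref{eq:mean} prove (a).

For (b), repeat the argument with $Q_0$ and $\Phi_0$. In Step 1 the diagonal terms now vanish, and Step 2 is unchanged. The inequality \eqref{eq:geo} was used twice, and both times we can use \eqref{eq:geo0} instead if $c_1$ is small.

In Step 1, the matrix $L=\bar K+S$ satisfies $\tr(\Pi L)\le Cc_1^2\|X\|^2$ and $\tr L\ge\|X\|^2/4$. In Step 3, on $H$ the matrix $L=K_R'$ satisfies $\tr(\Pi L)\le4c_1^2\|X\|^2$ and $\tr L\ge\|X\|^2/9$. Thus $H$ is contained in the event that $K_R'$ satisfies the condition in \eqref{eq:geo0}, and that event is determined by the channels in $R$. Conditioning as before gives $\|1_H/\Phi_0(X')\|_{L^4}\le C/\Delta$. Step 4 now bounds $\E[1_H(1+Z)^{-3}]$ in the same way.
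\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:persist}]
If $\theta<1$, then $\theta=\Gamma\ge c(\min_B\omega_i)r^p$ with a basic constant, by \eqref{eq:sigma} and the connectedness of $B$. For $p<2$ this gives $r^2/\theta\le C\theta^{2/p-1}$, which tends to zero with $\theta$. For $p=2$ it gives $r^2/\theta\le C/\min_B\omega_i$ with $C$ basic.

Recall that the constant in \eqref{eq:loss} is basic, and so is $c_0$ when $\theta<1$. In both cases of the theorem, with $\omega^*$ a large basic constant, there is therefore $\theta_0\in(0,1]$ such that $\theta<\theta_0$ implies
\[
r^2\le\theta\qquad\text{and}\qquad\Phi(\bar X)+c_0\Delta\ge\Phi(X)+\tfrac12c_0\Delta .
\]
By \eqref{eq:Phi}, we then also have $\Phi(X)^2\le4d\Delta$. Put $V=1/\Phi$. Since $\Phi$ is bounded and $1/(\Phi+c\Phi^2)=V-c/(1+c\Phi)$, Lemma~\ref{lem:key}(a) yields constants $\delta,C_1>0$ such that
\begin{equation}\label{eq:drift}
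\|V(X')\|_{L^3}\le\begin{cases}V(X)-\delta,&\theta<\theta_0,\\ C_1,&\theta\ge\theta_0.\end{cases}
\end{equation}

Write $V_n=V(X^n)$, and let $\theta_n$ be the $\cF_n$-measurable value of $\theta$ for layer $n+1$. Let $I_{t,n}$ be the indicator that $\theta_l<\theta_0$ for all $t\le l<n$. By \eqref{eq:drift} and Minkowski's inequality,
\[
\big(V_n+\delta(n-t)\big)^3I_{t,n},\qquad n\ge t,
\]
is a supermartingale. Hence, for $n>t$,
\[
\E[V_nI_{t,n}\mid\cF_t]\le\frac{V_t^3}{\delta^2(n-t)^2}.
\]
Decompose according to the last index $t-1<n$ with $\theta_{t-1}\ge\theta_0$, if there is one. Since $\E[V_t^3;\,\theta_{t-1}\ge\theta_0]\le C_1^3$, we obtain
\[
\E V_n\le\frac{V_0^3}{\delta^2n^2}+C_1+\sum_{j\ge1}\frac{C_1^3}{\delta^2j^2}.
\]
By \eqref{eq:Phi}, $c/\cE_B\le V\le C/\cE_B^2$. This proves \eqref{eq:main}.

For a general non-constant input, Lemma~\ref{lem:merge} gives $\cE_B(X^v)>0$ almost surely. Apply \eqref{eq:main} and Markov's inequality conditionally on $\cF_v$. The reverse Fatou lemma then gives \eqref{eq:tight}.
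\end{proof}

\subsection{Proof of Theorem \ref{thm:collapse}}\label{app:collapse}

Now $\|X\|$ and $r$ refer to the whole graph, and constants may depend on the graph. We first show that the features can always come close to zero.

\begin{lemma}\label{lem:access}
Let $\delta>0$ and let $\cK$ be a compact set of non-constant states. There are $N$ and $\pi>0$ such that, from any state in $\cK$ and for any admissible aggregation matrices, the features enter $\{\|X\|<\delta\}$ within $N$ layers with probability at least $\pi$.
\end{lemma}

\begin{proof}
Call a layer \emph{ideal} if $\hat F=\hat s_0X\hat W$ for a prescribed matrix $\hat W$, and $\tanh F$ is replaced by the constant $0$ or the constant $1$. Ideal layers are continuous maps. A true layer approximates an ideal one to any given accuracy with probability bounded below, uniformly in $A$ and $\hat A$, as follows.

For the gates, take $\hat W_0$ near $\hat W$ and $\hat W_1,\hat b$ near zero. For the constant $0$, take all backbone parameters near zero. For the constant $1$, take large biases if $s_b>0$. If $s_b=0$, we use the constant $1$ only near states having a column with nonzero entries of a single sign, and we put large weights on that column.

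By continuity and compactness, it suffices to steer each non-constant $X$ into $\{\|X\|<\delta\}$ by finitely many such ideal layers.

Suppose first that the rows are not all positive multiples of one nonzero vector. Use the constant $0$ and $\hat W=e_k\one^\top$, with $k$ running cyclically through the channels. All channels then have the same gates, so the rows are $a_i^nX_i$ with $a_i^n\downarrow a_i\ge0$. If $a_iX_i\ne a_jX_j$ for two neighbors, both of their gates stay bounded below along a subsequence. This forces $a_i=a_j=0$, a contradiction. The limit is therefore constant, and our assumption on the rows forces it to be zero.

Otherwise, choose neighbors $i,j$ and a column $k$ with $X_{ik}\ne X_{jk}$. This column has nonzero entries of one sign. Choose $l\ne k$, and use the constant $1$ with $\hat W=e_ke_l^\top$. Only column $l$ changes, and its entries at $i$ and $j$ tend to $1$. After finitely many layers, rows $i$ and $j$ are linearly independent, and the first case applies.
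\end{proof}

\begin{proof}[Proof of (i)]
Choose an edge $\{i,j\}$ with $\|X_i-X_j\|\ge cr$, labeled so that $\|X_i\|\ge\|X_j\|$. Then $\|X_i\|\ge cr/2$, and so
\[
\|X\|\le\sqrt v\,(\|X_i\|+2r)\le C\|X_i\| .
\]
Lemma~\ref{lem:gate} and \eqref{eq:sigma} give $T_i=\E\tau_i\ge cr^p$ and $\E|\tau|^2\le Cr^{2p}$. Using $\E h=0$ and $(1-\tau_l)^2\le1-\tau_l$, we get
\begin{align*}
\E\|X'\|^2&\le\|X\|^2-\sum_{l\in\cV}T_l\|X_l\|^2+\E|\tau|^2\max_{l\in\cV}\E h_l^2\\
&\le\|X\|^2-cr^p\|X\|^2+Cr^{2p}(s_b^2+\|X\|^2).
\end{align*}
Recall that $r\le\|X\|$. In cases (a) and (c), the last term is at most half of $cr^p\|X\|^2$ when $r$ is small. In case (b), with $\lambda\le1$, the two constants are of the form $c\lambda$ and $C\lambda^2$, so the same holds for small $\lambda$. In every case there is $r_0>0$ such that $\E\|X'\|^2\le(1-cr^p)\|X\|^2$ for $r\le r_0$. By concavity, for $0<\varepsilon\le2$,
\begin{equation}\label{eq:contract}
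\E\|X'\|^\varepsilon\le\|X\|^\varepsilon-c\varepsilon r^{p+\varepsilon}\qquad\text{whenever }r\le r_0 .
\end{equation}

Write $r_n=r(X^n)$, and let $E$ be the event that $r_n\le r_0$ for all large $n$. Suppose the process starts with $\|X\|<r_0/2$. The maximal inequality for the stopped supermartingale $\|X^n\|^2$ shows that it stays in $\{\|X\|\le r_0\}$ forever with probability at least $\frac34$. By Lemma~\ref{lem:access} with $\cK=\{r\ge r_0\}$, we thus have $\Prb(E\mid\cF_n)\ge\frac34\pi$ whenever $r_n>r_0$. On $E^c$ this happens infinitely often, whereas $\Prb(E\mid\cF_n)\to1_E$ almost surely. Hence $\Prb(E)=1$.

For each $t$, sum \eqref{eq:contract} from time $t$ until the first time that $r_n>r_0$. The sum of $r_n^{p+\varepsilon}$ over this period has finite expectation. Almost surely, the period is infinite for some $t$. Thus $\sum_nr_n^{p+\varepsilon}<\infty$ almost surely. Since $\cE\asymp r^2$, this proves (i).
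\end{proof}

\begin{proof}[Proof of (ii)]
We show that the event $\{\sum_nr_n^p<\infty\}$ is null. By Lemma~\ref{lem:merge}, almost surely $X^n\ne0$ for all $n$. Put $\zeta_n=\|X^{n+1}\|^2/\|X^n\|^2-1>-1$. Because $p\ge2$, we have $r^p\le C\|X\|^2$. The bounds $T_i\le Cr^p$ and $\E\|X'-X\|^q\le Cr^{pq}$ give
\[
|\E[\zeta_n\mid\cF_n]|+\E[\zeta_n^2\mid\cF_n]\le C\left(r_n^p+\frac{r_n^{2p}}{\|X^n\|^2}+\frac{r_n^{4p}}{\|X^n\|^4}\right)\le Cr_n^p .
\]
On our event, $\sum\zeta_n$ and $\sum\zeta_n^2$ therefore converge almost surely, and $\|X^n\|$ has a positive limit. Similarly, $\sum\|X^{n+1}-X^n\|<\infty$.

Let $\Phi_0$ and $\theta_n$ refer to the unbalanced set $B$. On our event $r_n\to0$, so the norm of the features on $B$ also has a positive limit. Moreover $0<\theta_n\le Cr_n^p$ for $n\ge v$. Thus, from some time on, every layer satisfies the hypothesis of Lemma~\ref{lem:key}(b), and its event $H$ occurs. Let $J_l$ be the indicator that both statements hold for layer $l+1$.

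Decrease $c_1$ if necessary, so that this hypothesis implies $C\theta\le\frac12$ in \eqref{eq:loss}. For fixed $t\ge v$, Lemma~\ref{lem:key}(b) and \eqref{eq:loss} show that
\[
\frac1{\Phi_0(X^n)}\prod_{l=t}^{n-1}(1-C\theta_l)J_l,\qquad n>t,
\]
is a nonnegative supermartingale conditionally on $\cF_t$. (We set it to zero once some $J_l$ vanishes.) It is therefore almost surely bounded. On our event, for some $t$ the product has a positive limit, whereas $\Phi_0(X^n)\to0$ by \eqref{eq:Phi}. Hence the event is null.
\end{proof}

\subsection{Proof of Theorem \ref{thm:wl}}\label{app:wl}

Under the present assumptions, $(X^n)$ is a Markov chain, and each layer is continuous in the state. Write $A$ for the mean over neighbors. Let $\cP(X)$ be the partition of the nodes into classes with equal rows. Call a node \emph{active} if it has a neighbor outside its class. The gates of an active node are almost surely positive.

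\begin{lemma}\label{lem:split}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose $\Prb(X_i'=X_j')>0$. Then $i$ and $j$ lie in one class of $\cP(X)$, and they have equally many neighbors in every other class. If one of them is active, then $(AX)_i=(AX)_j$.
\item[(b)] Suppose that all nodes are active, and that $a\in\R^v\setminus\{0\}$ is supported on nodes with pairwise distinct rows. Then $\Prb(\langle a,x_k'\rangle=0)=0$ for every $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Lemma~\ref{lem:merge} gives $X_i=X_j$. If neither node is active, nothing more is required. Otherwise the same lemma gives $\Prb(f_i=f_j)>0$. Then $f_i-f_j$ has variance zero, so $(AX)_i=(AX)_j$. The lemma also gives $\Prb(g_i(y)=g_j(y))>0$.

Put $M_l=(\hat s_0X_l,\hat s_1(AX)_l)\in\R^{2m}$. Then $M_i=M_j$ and $\hat f_l=\langle w,M_l\rangle+\hat s_b\hat b$, with $w$ Gaussian. Write $w=tu$, with $t>0$ and $|u|=1$. By Fubini's theorem, there is a $u$ such that $\langle u,\cdot\rangle$ separates the distinct $M_l$, and such that $g_i=g_j$ on a set of $(t,\hat b)$ of positive measure.

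For this $u$, each $y_l-y_i$ either vanishes identically or has a fixed strict sign. Hence $g_i-g_j$ is analytic on $(0,\infty)\times\R$, and so vanishes identically. Divide by $(2e^{2\hat f_i})^p$ and let $\hat b\to-\infty$. With $\alpha_l=2\langle u,M_l-M_i\rangle$, we obtain
\[
\sum_{l\in\cN_i}|e^{t\alpha_l}-1|^p=\sum_{l\in\cN_j}|e^{t\alpha_l}-1|^p\qquad\text{for all }t>0 .
\]
The functions $|e^{t\alpha}-1|^p$, $\alpha\ne0$, are linearly independent. Indeed, as $t\to\infty$, those with $\alpha>0$ grow at distinct exponential rates. Those with $\alpha<0$ are bounded, and their derivatives decay at distinct exponential rates. Thus every value of $M_l$ other than $M_i$ occurs equally often in $\cN_i$ and $\cN_j$. Since $M_l$ determines $X_l$, the claim follows.

(b) Condition on everything except the backbone bias, and write $f_i=u_i+s_bb$. Almost surely, on the support of $a$, the $\tau_i$ are positive and the $u_i$ are distinct. The terms of $\sum_ia_i\tau_i\tanh(u_i+s_bb)$ then have disjoint sets of complex poles. The sum is therefore a non-constant analytic function of $b$, and it takes any given value with probability zero.
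\end{proof}

\begin{proof}[Proof of (i)]
All statements in the next two paragraphs hold almost surely. The partitions $\cP_n=\cP(X^n)$ can only become finer, and they have between $2$ and $v$ classes. Hence $\cP_n=\cP_{n+1}=\cP_{n+2}$ for some $n\le2v-2$. By Lemma~\ref{lem:split}(a), for distinct classes $D,D'$ of $\cP_n$, every node of $D$ has the same number $n_{DD'}$ of neighbors in $D'$. Since $\cG$ is connected, all nodes are active. Writing $X_D$ for the row of a representative of $D$, we have, for $i\in D$,
\[
|\cN_i|\big((AX^{n+1})_i-X_i^{n+1}\big)=\sum_{D'\ne D}n_{DD'}\big(X_{D'}^{n+1}-X_D^{n+1}\big).
\]
The right side is nonzero by Lemma~\ref{lem:split}(b). Since $\cP_{n+2}=\cP_{n+1}$, part (a) shows that $(AX^{n+1})_i$ is the same for all $i\in D$. Hence the degrees agree on $D$. So $\cP_n$ is equitable, and it refines the partition into colors.

From then on, all nodes are active, and nodes of different colors have different rows. At each later layer, restrict the new columns to one representative of each color. These columns are conditionally independent, and by Lemma~\ref{lem:split}(b) each avoids any fixed hyperplane. They therefore have rank $\min(m,\chi)$. The new entries also lie in $(-1,1)$. Thus the continuous function
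\[
\tilde\psi(X)=\min\Big\{\psi(X),\,1-\max_{i,k}|X_{ik}|\Big\}
\]
satisfies $\tilde\psi(X^{2v})>0$, for every non-constant input.

As functions of the input, the probabilities $\Prb(\tilde\psi(X^{2v})\le\varepsilon)$ are upper semicontinuous. On non-constant inputs they decrease to zero as $\varepsilon\downarrow0$. By Dini's argument, they do so uniformly on each compact set $\{\cE\ge\delta\}$. For $n\ge2v$, the Markov property gives
\[
\Prb(\tilde\psi(X^n)\le\varepsilon)\le\sup_{t\ge0}\Prb(\cE(X^t)<\delta)+\sup_{\cE(X)\ge\delta}\Prb\big(\tilde\psi(X^{2v})\le\varepsilon\mid X^0=X\big).
\]
The first term tends to zero with $\delta$, by \eqref{eq:tight} and because each $X^t$ is almost surely non-constant. Letting $\varepsilon\to0$ and then $\delta\to0$ proves (i), even for $\tilde\psi$.
\end{proof}

\begin{proof}[Proof of (ii)]
Since the colors are equitable, features that are constant on colors remain so. We identify them with $\chi\times m$ matrices. Let $\Omega$ be the open set of those with rank $\chi$ and entries in $(-1,1)$. It is connected, because the matrices of lower rank have codimension $m-\chi+1\ge2$.

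At a state in $\Omega$ all nodes are active, so the chain stays in $\Omega$ almost surely, by Lemma~\ref{lem:split}(b). The estimate for $\tilde\psi$ says that the laws of $X^n$, $n\ge2v$, are tight in $\Omega$. As the layers are continuous, any limit point of their Ces\`aro means is an invariant probability measure on $\Omega$. Fix one such measure $\mu_\infty$.

Let $\cK\subset\Omega$ be compact. Uniformly for $X\in\cK$, all gates exceed some $t_0>0$ with probability at least $\frac12$, by Lemma~\ref{lem:gate}. The columns of $F$ have bounded covariance, which is at least $s_0^2XX^\top/m\succeq cI$. Hence $\tanh F$ has a density bounded below on a ball of fixed radius around $X$. Since $X'=X+\tau\odot(\tanh F-X)$, the same is true of $X'$, with a smaller radius.

Apply this observation to a compact connected subset of $\Omega$ containing $\cK$, and follow chains of overlapping balls. We obtain $N$, $\pi>0$ and a probability measure $\nu$ such that the $N$-step transition law from every state of $\cK$ dominates $\pi\nu$.

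Let $d_n$ be the mass of the positive part of $\operatorname{Law}(X^n)-\mu_\infty$, which is nonincreasing in $n$. Given $\eta>0$, choose $\cK$ to have mass at least $1-\eta$ under $\mu_\infty$ and under all these laws with $n\ge2v$. The positive and negative parts each have mass at least $d_n-\eta$ in $\cK$. Therefore
\[
d_{n+N}\le d_n-\pi(d_n-\eta),
\]
and $\lim d_n\le\eta$. As $\eta$ is arbitrary, $d_n\to0$.
\end{proof}

\end{document}
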